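# Variance-Adaptive Learning from Soft Labels: Polynomial-Time Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels, such as averaged annotations or teacher probabilities, can be far less noisy than sampled outcomes. A *second-order* bound converts this into faster learning: with $d$ parameters, $N$ samples, and unknown average label variance $\nu$, the mean absolute error is of order $\sqrt{d\nu/N}+d/N$, up to logarithms. This rate is known to be statistically attainable, but through a min–max estimator with no known efficient implementation. We attain it in polynomial time for two families: $(i)$ generalized linear models with any monotone Lipschitz link; and $(ii)$ softmax models with any number of classes. The inputs may be adversarial, the variance may depend on the input arbitrarily, and the parameter norm enters only logarithmically. The learner maintains a log-concave posterior and divides each loss by the posterior standard deviation of its logit. We prove that the bounds are optimal up to a logarithm, and that this logarithm is necessary for general links with adversarial inputs. For linear models with i.i.d. data, a weighted least squares rule removes it.

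## 1 Introduction

Estimating a conditional mean from bounded labels underlies probability estimation, cost-sensitive classification, and distillation. The difficulty depends on the labels. With exact conditional probabilities, a $d$-parameter model can typically be learned to mean absolute error about $d/N$. With one-hot outcomes, the rate is $\sqrt{d/N}$. Many datasets lie in between, with some labels nearly exact, others noisy, and no indication of which are which.

Li and Jun (2025) showed that one estimator can adapt to all these cases. Their bound scales with the average conditional variance, although only the conditional mean is modeled. However, their *betting loss* requires a nonconvex min–max search over pairs of hypotheses. This leaves a computational question: can the second-order rate be attained in polynomial time? To our knowledge, this was open even for logistic regression. Minimizing the squared loss or the cross-entropy does not suffice, since either can have error $N^{-1/2}$ where the second-order rate is $N^{-1}$ (Proposition 3).

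**Contributions.** We answer the question positively for generalized linear and softmax models. If the parameter norm is at most $B$, our learner has expected error
$$
O\left(\sqrt{\frac{\nu\, d\ln(3BN)}{N}}+\frac{d\ln(3BN)}{N}\right).
$$
It outputs a model in the class, receives no variance information, and runs in time polynomial in $d$, $N$, $\ln B$, and the number of classes. The link may be flat on entire intervals, and the softmax bound does not depend on the number of classes. Both results follow from online guarantees for adaptively chosen inputs. We complement them with lower bounds and with a log-free bound for linear models.

## 2 Related Works

**Variance-Adaptive Regression.** Foster and Krishnamurthy (2021) obtained first-order bounds, which scale with the size of the labels, using the log loss. Wang et al. (2024) obtained second-order bounds when the entire label distribution is modeled. The closest work to ours is Li and Jun (2025). For a finite class $\mathcal H$ containing the conditional mean, they prove a high-probability bound of order $\sqrt{\nu\ln|\mathcal H|/N}+\ln|\mathcal H|/N$, up to logarithms. For linear bandits, Zhao et al. (2023) obtained regret $\tilde O(d\sqrt V+d)$ efficiently, where $V$ is the unknown total variance. They weight examples by inverse uncertainty, an idea that we also use. Compton and Schramm (2026) study efficient algorithms for heteroskedastic linear regression. Our results cover nonlinear links and have leading term $\sqrt{dV}$, up to a logarithm.

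**Learning Generalized Linear Models.** The convex matching loss of a monotone link is due to Auer et al. (1996). GLM-tron (Kakade et al., 2011) efficiently attains squared error $\tilde O(B/\sqrt N)$ for any monotone $1$-Lipschitz link, which implies absolute error $\tilde O(\sqrt B\,N^{-1/4})$. For fixed $d$, our bound improves the dependence on both $B$ and $N$, even with one-hot labels. Log-concave posteriors give logarithmic dependence on $B$ in logistic regression (Foster et al., 2018), and were used for contextual search by Paes Leme et al. (2022). We combine such posteriors with the adaptive mix-loss analysis of exponential weights (de Rooij et al., 2014).

**Supervision with Probability Estimates.** Menon et al. (2021) showed that exact class probabilities reduce the variance of the empirical risk. Morad et al. (2026) showed that they make every per-sample gradient vanish at the optimum. They also expressed the gradient noise caused by unbiased label perturbations in terms of the perturbation variance. We use the same per-sample property, in conditional expectation, to reweight examples without introducing bias. Their convergence results assume strong quasi-convexity or a Polyak–Łojasiewicz condition, and we need neither.

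## 3 Analysis of Learning with Posterior-Normalized Losses

This section presents one learning rule and applies it to both model families. All proofs appear in Appendix B. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\|v\|_A=\sqrt{v^\top Av}$.

### 3.1 Preliminaries

**Learning Framework.** Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$, with $B\ge1$, and let $\phi_\theta$ denote the model. In round $t=1,\dots,N$, the learner chooses $\theta_t\in\Theta$, observes an input $x_t$, and then observes a label $y_t$. The input may depend on the past. We write $\mathbb E_t$ for expectation conditional on everything that precedes $y_t$, including $\theta_t$ and $x_t$.

**Assumptions & Definitions.** We assume AS1 together with either AS2 or AS3.

- **AS1** (Unbiased labels). There is a fixed $\theta^*\in\Theta$ such that $\mathbb E_t[y_t]=\phi_{\theta^*}(x_t)$ for all $t$.
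- **AS2** (Generalized linear model). We have $\|x_t\|_2\le1$, $y_t\in[0,1]$, and $\phi_\theta(x)=\mu(\langle\theta,x\rangle)$. The known link $\mu:\mathbb R\to[0,1]$ is nondecreasing and $1$-Lipschitz.
- **AS3** (Softmax model). An input consists of vectors $x^1,\dots,x^K$ of Euclidean norm at most one, $y_t$ lies in the probability simplex, and $[\phi_\theta(x)]_k\propto\exp\langle\theta,x^k\rangle$.

Other Lipschitz constants and input norms can be absorbed into $B$. Running times count arithmetic operations and evaluations of elementary functions, of $\mu$, and of its primitive.

**Definition 1** (Error and label noise). The error in round $t$ and the total label noise are
$$
e_t=\|\phi_{\theta_t}(x_t)-\phi_{\theta^*}(x_t)\|_1,\qquad V=\mathbb E\sum_{t=1}^N\|y_t-\phi_{\theta^*}(x_t)\|_1^2 .
$$
For i.i.d. data, we write $\nu=V/N$ and $\operatorname{err}(\theta)=\mathbb E_x\|\phi_\theta(x)-\phi_{\theta^*}(x)\|_1$.

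Under AS2, $\nu=\mathbb E[\operatorname{Var}(y\mid x)]$. Under AS3, $e_t$ is twice a total variation distance.

**Posterior Normalization.** Define
$$
D=4d\ln(3BN),\qquad r_t=\|y_t-\phi_{\theta_t}(x_t)\|_1\le2,\qquad R_t=\sum_{i\le t}r_i^2 .
$$
After round $t$, the learner forms a convex, $3N$-Lipschitz loss $g_t$, specified below for each model. Its posterior at the start of round $t$ is the log-concave density
$$
p_t(\theta)\propto\mathbf 1_\Theta(\theta)\exp\Big(-\gamma_t\sum_{i<t}g_i(\theta)\Big),\qquad \gamma_t=\frac18\sqrt{\frac{D}{D+R_{t-1}}}. \tag{1}
$$
Let $m_t$ and $\Sigma_t$ be the mean and covariance of $p_t$. The learner computes estimates $\theta_t\in\Theta$ and $\hat\Sigma_t\succeq0$. We call round $t$ *accurate* if
$$
\|\theta_t-m_t\|_{\Sigma_t^{-1}}\le\frac1{8N},\qquad \Sigma_t\preceq\hat\Sigma_t\preceq4\Sigma_t. \tag{2}
$$
The losses are normalized using the scale
$$
s_t(v)=\max\{\|v\|_{\hat\Sigma_t},\,1/N\}.
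$$

**Proposition 1.** *In time polynomial in $d$, $N$, $\ln B$, and the cost of evaluating a loss, one can compute $\theta_t$ and $\hat\Sigma_t$ that satisfy (2) with conditional probability at least $1-N^{-2}$.*

The learner uses these estimates in every round. Our main tool is a pathwise regret inequality that retains a benefit from the curvature of the losses.

**Lemma 1.** *Suppose that rounds $1,\dots,T$ are accurate and that, in each of them,*
$$
g_t(\theta)=\langle a_t,\theta-\theta_t\rangle+Y_t(\theta),\qquad \|a_t\|_{\Sigma_t}\le r_t,\qquad Y_t\ge0. \tag{3}
$$
*Then*
$$
\sum_{t=1}^T\Big(-g_t(\theta^*)+\frac12\,\mathbb E_{\theta\sim p_t}\min\{Y_t(\theta),1\}\Big)\le12\sqrt{D(D+R_T)}. \tag{4}
$$

The right side depends on the labels only through the squared residuals. It remains to design losses for which each summand on the left controls $e_t$ in conditional expectation.

### 3.2 Supervision of Generalized Linear Models

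**Normalized Matching Loss.** Under AS2, we use
$$
g_t(\theta)=\frac1{s_t(x_t)}\int_{\langle\theta_t,x_t\rangle}^{\langle\theta,x_t\rangle}\big(\mu(u)-y_t\big)\,du. \tag{5}
$$
The normalization is fixed before the label is observed. Hence $\theta^*$ minimizes the conditional expectation of $g_t$, whatever the noise distribution.

**Theorem 1.** *Let AS1 and AS2 hold. The learner (1) with losses (5) runs in time polynomial in $d$, $N$, and $\ln B$, and satisfies*
$$
\mathbb E\sum_{t=1}^Ne_t\le C\big(\sqrt{DV}+D\big). \tag{6}
$$

The two terms on the left of (4) account for the two ways in which a prediction can be wrong.

1. *The link varies within the posterior spread.* The loss then has curvature at that scale, so $Y_t$ is large with constant posterior probability.
2. *The link is nearly constant within the posterior spread.* An error then persists across an interval of length comparable to $s_t(x_t)$, so $\theta^*$ has a large expected advantage over $\theta_t$.

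Neither case needs a lower bound on the slope of $\mu$.

For example, consider halfspaces with margin $\rho$ whose labels are flipped with known probability $\eta<1/2$. They satisfy AS2 with $B=1/\rho$ and a ramp link from $\eta$ to $1-\eta$. The expected number of disagreements with the true halfspace is therefore $O\big((\sqrt{\eta DN}+D)/(1-2\eta)\big)$, with only logarithmic dependence on the margin.

### 3.3 Supervision of Softmax Models

**Normalized Pairwise Loss.** With several classes, different logit differences can have very different posterior spreads. We therefore normalize each pair of classes separately. In round $t$, write
$$
q=\phi_{\theta_t}(x_t),\qquad v_{jk}=x_t^k-x_t^j,\qquad \Delta_{jk}(\theta)=\langle\theta-\theta_t,v_{jk}\rangle,
$$
and use
$$
g_t(\theta)=\sum_{j,k=1}^K\frac{y_{t,j}\,q_k}{s_t(v_{jk})}\Big(\Delta_{jk}(\theta)+\ln\cosh\frac{\Delta_{jk}(\theta)}2\Big). \tag{7}
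$$

**Theorem 2.** *Let AS1 and AS3 hold. The learner (1) with losses (7) runs in time polynomial in $d$, $N$, $K$, and $\ln B$, and satisfies (6).*

The bound is free of $K$ because the coefficients $y_{t,j}q_k$ sum to one. Both online theorems yield batch guarantees.

**Corollary 1.** *Suppose that the data in Theorem 1 or 2 are i.i.d. A uniformly chosen iterate $\hat\theta$ satisfies*
$$
\mathbb E\operatorname{err}(\hat\theta)\le C\left(\sqrt{\frac{D\nu}N}+\frac DN\right).
$$
*For every $\delta\in(0,1)$, a polynomial-time procedure returns an element of $\Theta$ whose error obeys this bound with probability at least $1-\delta$, with $D\ln(2/\delta)$ in place of $D$.*

### 3.4 Optimality

The next result applies to all learners, including those with unlimited computation and knowledge of the noise level.

**Proposition 2.** *Let $d\ge2$ and $0\le\sigma\le1/4$.*

*(i) Let $N\ge d$ and $B\ge2\sqrt d$, and take either the logistic link or the identity link clipped to $[0,1]$. Every estimator has expected error at least $c(\sigma\sqrt{d/N}+d/N)$ on some i.i.d. instance with $\nu\le\sigma^2$.*

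*(ii) Let $M=(d-1)\lfloor\log_2(B/\sqrt d)\rfloor$ satisfy $1\le M\le N$. For every online learner, some instance of AS1 and AS2 with $V\le\sigma^2N$ has $\mathbb E\sum_te_t\ge c(\sigma\sqrt{MN}+M)$.*

Part (i) shows that the expected-error bound of Corollary 1 is optimal up to its logarithm. It also covers softmax models, since the logistic model is the case $K=2$. In part (ii), $M$ is of order $D$ when $B\ge N$, so Theorem 1 is then optimal up to a constant.

## 4 Guidelines for Weighting Examples

**Rationale.** Standard losses weight an example according to its predicted value. This lets a single noisy example with high leverage offset many exact labels.

**Proposition 3.** *Let a loss satisfy $\partial_u\ell(u,y)=\kappa(u)(u-y)$, where $1\le\kappa(u)\le\kappa_0$ on $[1/4,3/4]$. For every $N\ge2$, there is an i.i.d. instance of AS1 and AS2 with $d=B=1$ and $\nu=1/(4N)$ on which every empirical minimizer over $\Theta$ has error at least $1/(4\kappa_0\sqrt N)$ with probability at least $1/e$.*

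After rescaling, this covers the squared loss with $\kappa_0=1$ and the cross-entropy with $\kappa_0=4/3$. On the same instance, Corollary 1 gives expected error $O(\ln N/N)$.

**Method for Linear Models.** For linear models, suitable weights can be computed from the inputs alone. They are the $\ell_1$ Lewis weights, which we compute by the iteration of Cohen and Peng (2015).

Given $N$ training examples and a test input $x_{N+1}$, discard zero inputs, on which we predict zero. For positive weights $\lambda$, define
$$
A(\lambda)=\sum_{i=1}^{N+1}\frac{x_ix_i^\top}{\lambda_i},\qquad \Psi_i(\lambda)=\sqrt{x_i^\top A(\lambda)^+x_i},
$$
where $A^+$ is the pseudoinverse. Starting from $\lambda=\mathbf 1$, repeat $\lambda\leftarrow\Psi(\lambda)$ until $1/2\le\Psi_i(\lambda)^2/\lambda_i^2\le2$ for all $i$. Then predict
$$
\hat y=x_{N+1}^\top A(\lambda)^+\sum_{i=1}^N\frac{x_iy_i}{\lambda_i}. \tag{8}
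$$
The inclusion of the test input in $A$ follows Azoury and Warmuth (2001) and Vovk (2001).

**Theorem 3.** *Let the data be i.i.d., with $\mathbb E[y\mid x]=\langle\theta^*,x\rangle\in[-1,1]$ almost surely and $\nu=\mathbb E[\operatorname{Var}(y\mid x)]<\infty$. No bound on $x$, $y$, or $\theta^*$ is assumed. The predictor (8) is computable in polynomial time and satisfies*
$$
\mathbb E\,|\hat y-\langle\theta^*,x_{N+1}\rangle|\le2\sqrt{\frac{d\nu}{N+1}}+\frac d{N+1}.
$$

The clipping is never active in the instances of Proposition 2(i), so this rate is minimax optimal up to a constant.

## 5 Conclusion

We showed that second-order error bounds are attainable in polynomial time for generalized linear and softmax models, without a model of the label variance. Dividing each loss by the posterior spread of its logit bounds the influence of every label by the size of its residual. Convexity and log-concavity then turn the resulting regret bound into a bound on absolute error.

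# Appendix

## A Basic Facts and Inequalities

**Log-concave marginals.** Linear marginals of a log-concave distribution are log-concave. If $Z$ is a real log-concave variable with mean zero and variance one, then its density is at most one, $\mathbb P(Z\ge0)\ge1/e$, and $\mathbb P(|Z|>u)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5).

The tail bound gives $\mathbb E|Z|^k\le e\,k!$. Expanding the exponential, we get
$$
\mathbb Ee^{\beta Z}\le1+e\sum_{k\ge2}|\beta|^k\le e^{6\beta^2}\qquad\text{for }|\beta|\le\tfrac12. \tag{9}
$$

**Posterior spread.** If round $t$ is accurate and $s_t(v)>1/N$, then for either sign,
$$
\mathbb P_{\theta\sim p_t}\big(\pm\langle\theta-\theta_t,v\rangle\ge s_t(v)/16\big)\ge1/9. \tag{10}
$$
To see this, put $b=\|v\|_{\Sigma_t}$. By (2), $s_t(v)\le2b$ and $|\langle\theta_t-m_t,v\rangle|\le b/8$. The event in (10) thus holds whenever $\pm\langle\theta-m_t,v\rangle\ge b/4$. By the facts above, this has probability at least $1/e-1/4>1/9$.

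**Sampling.** Let $f$ be convex and $L$-Lipschitz on $\Theta$, and given by an evaluation oracle. One can sample within total variation $\epsilon$ of the density proportional to $\mathbf 1_\Theta e^{-f}$ in time polynomial in $d$, $\ln(2+LB)$, and $1/\epsilon$, using the rounding and sampling algorithms of Lovász and Vempala (2006, 2007).

**Two-point bound.** Let $\omega$ be a uniform random sign. If the laws of the observations under the two signs are within total variation $1/2$, every estimate of $\frac12+b\omega$ has expected absolute error at least $b/2$. This follows by integrating $|u-b|+|u+b|\ge2b$ against the common part of the two laws.

For $0\le\alpha\le1/2$, the KL divergence between Bernoulli laws with means $(1\pm\alpha)/2$ is $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. By Pinsker's inequality, a total divergence of at most $3/16$ suffices for the two-point bound.

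## B Detailed Proofs

### B.1 Proof of Proposition 1

The function $\gamma_t\sum_{i<t}g_i$ is convex and $N^2$-Lipschitz. Draw $n=\lceil Cd^2N^4\rceil$ independent points in $\Theta$, each within total variation $1/(2nN^2)$ of $p_t$. Let $\theta_t$ be their mean, and let $\hat\Sigma_t$ be twice their empirical covariance. The points can be coupled to exact samples, with failure probability at most $1/(2N^2)$.

Center and whiten the exact samples to obtain $Z_1,\dots,Z_n$, with average $\bar Z$. The fourth-moment bound in Appendix A gives $\mathbb E\|Z_i\|_2^4\le24e\,d^2$. Therefore,
$$
\mathbb E\|\bar Z\|_2^2=\frac dn,\qquad \mathbb E\Big\|\frac1n\sum_iZ_iZ_i^\top-I\Big\|_F^2\le\frac{24e\,d^2}n.
$$
By Markov's inequality, with probability at least $1-1/(2N^2)$, the first norm is at most $1/(8N)$ and the second is at most $1/4$. The whitened empirical covariance then has eigenvalues in $[3/4-1/64,\,5/4]$, which gives (2). ∎

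### B.2 Proof of Lemma 1

Define the mix loss
$$
b_t=-\frac1{\gamma_t}\ln\mathbb E_{p_t}e^{-\gamma_tg_t}.
$$
We bound it from below in each round and bound its sum from above.

Let $X_t=\langle a_t,\theta-\theta_t\rangle$ with $\theta\sim p_t$. This variable is log-concave or constant. Its standard deviation is at most $r_t$, and (2) gives $|\mathbb E_{p_t}X_t|\le r_t/(8N)\le1/(4N)$. Since $2\gamma_tr_t\le1/2$, inequality (9) yields
$$
\ln\mathbb E_{p_t}e^{-2\gamma_tX_t}\le\frac{\gamma_t}{2N}+24\gamma_t^2r_t^2 .
$$
Using $Y_t\ge\min\{Y_t,1\}$ and $e^{-u}\le1-u/2$ on $[0,1]$, we also have
$$
\ln\mathbb E_{p_t}e^{-2\gamma_tY_t}\le-\gamma_t\,\mathbb E_{p_t}\min\{Y_t,1\}.
$$
The Cauchy–Schwarz inequality now gives
$$
b_t\ge\frac12\mathbb E_{p_t}\min\{Y_t,1\}-12\gamma_tr_t^2-\frac1{4N}. \tag{11}
$$

For the upper bound, note that $p_1$ is uniform on $\Theta$, and set
$$
W_t(\gamma)=-\frac1\gamma\ln\mathbb E_{p_1}\exp\Big(-\gamma\sum_{i\le t}g_i\Big).
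$$
Then $W_0=0$ and $b_t=W_t(\gamma_t)-W_{t-1}(\gamma_t)$. By the power mean inequality, $W_t$ is nonincreasing in $\gamma$. Since $\gamma_t$ is nonincreasing in $t$, telescoping gives $\sum_{t\le T}b_t\le W_T(\gamma_T)$.

Let $\epsilon=1/(6BN^2)$. The set $(1-\epsilon)\theta^*+\epsilon\Theta$ lies in $\Theta$ and has prior mass $\epsilon^d\ge e^{-D}$. On this set, the cumulative loss exceeds its value at $\theta^*$ by at most $3N^2\cdot2B\epsilon=1$. Hence
$$
\sum_{t\le T}b_t\le\sum_{t\le T}g_t(\theta^*)+1+\frac D{\gamma_T}. \tag{12}
$$

Finally, $D/\gamma_T\le8\sqrt{D(D+R_T)}$. Since $D\ge4\ge r_t^2$, we have $D+R_{t-1}\ge R_t$, and so
$$
\sum_{t\le T}\gamma_tr_t^2\le\frac{\sqrt D}8\sum_{t\le T:\,r_t>0}\frac{r_t^2}{\sqrt{R_t}}\le\frac14\sqrt{DR_T}.
$$
Combining (11) and (12), the left side of (4) is at most $5/4+11\sqrt{D(D+R_T)}$. This proves (4), as $D\ge4$. ∎

### B.3 Proof of Theorem 1

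**Conditions of Lemma 1.** The loss (5) is convex because $\mu$ is nondecreasing. It is $N$-Lipschitz because $|\mu-y_t|\le1$ and $s_t\ge1/N$. Proposition 1 thus gives the running time.

Fix an accurate round. Write $s=s_t(x_t)$, and let $z,\hat z,z^*$ be the inner products of $x_t$ with $\theta,\theta_t,\theta^*$, respectively. Decomposition (3) holds with
$$
a_t=\frac{\mu(\hat z)-y_t}s\,x_t,\qquad Y_t(\theta)=\frac1s\int_{\hat z}^z\big(\mu(u)-\mu(\hat z)\big)\,du\ge0,
$$
since $\|x_t\|_{\Sigma_t}\le s$.

**One round.** Define
$$
G_t=\mathbb E_t[-g_t(\theta^*)],\qquad H_t=\mathbb E_t\,\mathbb E_{p_t}\min\{Y_t,1\}.
$$
We claim that
$$
e_t\le C\big(G_t+H_t/2\big)+2/N. \tag{13}
$$
By AS1,
$$
G_t=\frac1s\int_{\hat z}^{z^*}\big(\mu(z^*)-\mu(u)\big)\,du\ge0.
$$
Suppose that $z^*\ge\hat z$; the other case is symmetric. Put $h=\mu(\hat z+s/32)-\mu(\hat z)\in[0,1]$. If $e_t>h$, then $z^*>\hat z+s/32$. The integrand in $G_t$ is then at least $e_t-h$ on $[\hat z,\hat z+s/32]$, and it is nonnegative on the rest of $[\hat z,z^*]$. Whether or not $e_t>h$, we conclude that
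$$
e_t\le h+32G_t.
$$
If $s=1/N$, the Lipschitz property gives $h\le1/N$. Otherwise, (10) shows that $z\ge\hat z+s/16$ with posterior probability at least $1/9$. On this event $Y_t\ge h/32$, so $H_t\ge h/288$. Both cases give (13).

**Summation.** Let $T$ be the largest index in $\{0,\dots,N\}$ such that rounds $1,\dots,T$ are all accurate. The event $\{t\le T\}$ is determined before $y_t$ is observed, and all terms in (4) are bounded. Let $\mathcal E=\mathbb E\sum_{t\le T}e_t$. The tower rule, (13), Lemma 1, and Jensen's inequality give
$$
\mathcal E\le C\sqrt{D(D+\mathbb ER_T)}+2.
$$
Since $e_t\le2$, the triangle inequality gives $r_t^2\le2\|y_t-\phi_{\theta^*}(x_t)\|_1^2+4e_t$. Thus $\mathbb ER_T\le2V+4\mathcal E$, and
$$
\mathcal E\le C\big(D+\sqrt{DV}+\sqrt{D\mathcal E}\big).
$$
Using $C\sqrt{D\mathcal E}\le\mathcal E/2+C^2D/2$, we obtain $\mathcal E\le C(\sqrt{DV}+D)$.

By Proposition 1, $\mathbb P(T<N)\le1/N$. The rounds after $T$ therefore add at most $2$ to the expected error. ∎

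### B.4 Proof of Theorem 2

**Conditions of Lemma 1.** The function $u+\ln\cosh(u/2)$ is convex and $3/2$-Lipschitz. Also, $\|v_{jk}\|_2\le2$ and $\sum_{j,k}y_{t,j}q_k=1$. Hence (7) is convex and $3N$-Lipschitz, and Proposition 1 gives the running time.

Fix an accurate round and write $s_{jk}=s_t(v_{jk})$. Since $v_{kj}=-v_{jk}$ and $s_{kj}=s_{jk}$, we have $\sum_{j,k}q_jq_kv_{jk}/s_{jk}=0$. The linear part of (7) therefore has coefficient
$$
a_t=\sum_{j,k}(y_{t,j}-q_j)\,q_k\,\frac{v_{jk}}{s_{jk}},\qquad\text{so}\qquad\|a_t\|_{\Sigma_t}\le\|y_t-q\|_1=r_t.
$$
The remaining part $Y_t$ is nonnegative, so (3) holds. Define $G_t$ and $H_t$ as in B.3. It suffices to prove (13), since the summation step then applies unchanged.

**Advantage of the true parameter.** Let $q^*=\phi_{\theta^*}(x_t)$, $\pi_{jk}=q_j^*q_k$, and $\delta_{jk}=\Delta_{jk}(\theta^*)$. The $\pi_{jk}$ sum to one. The softmax formula gives $\pi_{kj}=e^{\delta_{jk}}\pi_{jk}$, or equivalently,
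$$
\pi_{kj}-\pi_{jk}=(\pi_{jk}+\pi_{kj})\tanh(\delta_{jk}/2). \tag{14}
$$
Pairing $(j,k)$ with $(k,j)$ and using (14), we get
$$
\sum_{j,k}\pi_{jk}\frac{\delta_{jk}}{s_{jk}}=-\sum_{j,k}\pi_{jk}\frac{\delta_{jk}\tanh(\delta_{jk}/2)}{s_{jk}}.
$$
Convexity gives $\ln\cosh u\le u\tanh u$. Since (7) is linear in the label, AS1 implies
$$
G_t\ge\frac12\sum_{j,k}\pi_{jk}\frac{\delta_{jk}\tanh(\delta_{jk}/2)}{s_{jk}}\ge0. \tag{15}
$$

**Prediction error.** We have $q_k^*-q_k=\sum_j(\pi_{kj}-\pi_{jk})$. By (14),
$$
e_t\le2\sum_{j,k}\pi_{jk}|\tanh(\delta_{jk}/2)|.
$$
For all real $u$ and $s>0$, considering the cases $|u|\ge s$ and $|u|<s$ shows that
$$
|\tanh(u/2)|\le\frac{u\tanh(u/2)}s+\min\{s,1\}.
$$
Together with (15), this yields
$$
e_t\le4G_t+2\sum_{j,k}\pi_{jk}\min\{s_{jk},1\}. \tag{16}
$$

**Curvature.** By concavity of $u\mapsto\min\{u,1\}$ and AS1,
$$
H_t\ge\sum_{j,k}\pi_{jk}\,\mathbb E_{p_t}\min\Big\{\frac{\ln\cosh(\Delta_{jk}/2)}{s_{jk}},\,1\Big\}.
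$$
For $u\ge0$, integrating $\tanh u\ge\frac34\min\{u,1\}$ gives $\ln\cosh u\ge\frac38\min\{u^2,u\}$. If $s_{jk}>1/N$, then (10) shows that the posterior expectation above is at least
$$
\frac19\cdot\frac38\min\Big\{\frac{s_{jk}}{1024},\frac1{32}\Big\}\ge c\min\{s_{jk},1\}.
$$
Pairs with $s_{jk}=1/N$ contribute at most $1/N$ to the sum in (16). That sum is therefore at most $CH_t+1/N$, which proves (13). ∎

### B.5 Proof of Corollary 1

For i.i.d. data, $\theta_t$ is independent of $x_t$, so $\mathbb Ee_t=\mathbb E\operatorname{err}(\theta_t)$. Dividing (6) by $N$ proves the first claim.

For the second claim, we use median-based selection, as in Hsu and Sabato (2016). Let $k=\lceil8\ln(2/\delta)\rceil$. The bound is trivial if $N<2k$. Otherwise, run the learner on $k$ disjoint blocks of size $\lfloor N/(2k)\rfloor$, and take a random iterate from each. Let $\epsilon$ be four times the expected-error bound for one block. By Markov's inequality, each candidate has error at most $\epsilon$ with probability at least $3/4$. By Hoeffding's inequality, more than half are good in this sense, except with probability $e^{-k/8}\le\delta/2$.

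Let $\hat\rho$ be the average $\ell_1$ distance between predictions on the unused inputs, of which there are at least $N/2$. Put $\zeta=C\ln(4k/\delta)/N$. By Bernstein's inequality, with probability at least $1-\delta/2$, every candidate satisfies
$$
\hat\rho(\theta,\theta^*)\le2\operatorname{err}(\theta)+\zeta,\qquad \operatorname{err}(\theta)\le2\hat\rho(\theta,\theta^*)+\zeta.
$$
Return the candidate that is the center of the smallest $\hat\rho$-ball containing more than half of the candidates. A good candidate achieves radius at most $2(2\epsilon+\zeta)$, and the selected ball contains a good candidate. The output is therefore within $3(2\epsilon+\zeta)$ of $\theta^*$ in $\hat\rho$. Its error is at most $12\epsilon+7\zeta$, which has the stated order. ∎

### B.6 Proof of Proposition 2

Let $u_1,\dots,u_d$ be the standard basis. All signs $\omega$ below are independent and uniform. A *noisy label with sign $\omega$* equals $\frac12+\sigma$ with probability $(1+\alpha\omega)/2$, and $\frac12-\sigma$ otherwise. Its mean is $\frac12+\alpha\sigma\omega$ and its variance is at most $\sigma^2$. In each part, we prove the two terms separately and take the larger.

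**Part (i).** First, let $x$ be uniform on the basis. Give $u_j$ noisy labels with sign $\omega_j$, where $\alpha=\frac14\sqrt{d/N}$. Flipping one sign changes the law of the sample by KL divergence at most $3\alpha^2N/d=3/16$. The two-point bound gives average error at least $\alpha\sigma/2$.

Second, give each of $u_2,\dots,u_d$ probability $1/(2N)$, and give $u_1$ the remaining mass. Use the exact labels $\frac12+\omega_j/4$. Each rare input is absent from the sample with probability at least $1/2$. The average error is thus at least $(d-1)/(16N)$.

All these means lie in $[1/4,3/4]$. Both links realize them with $\|\theta^*\|_2\le2\sqrt d$.

**Part (ii).** Let $m=\lfloor\log_2(B/\sqrt d)\rfloor$. For $1\le j<d$ and $0\le i\le m$, define
$$
\tau_{j,i}=\frac12+\sum_{l=1}^i\omega_{j,l}2^{-l-1}\in[0,1],\qquad \theta^*=\frac B{\sqrt d}\,(\tau_{1,m},\dots,\tau_{d-1,m},1).
$$
For $i\ge1$, the input $x_{j,i}=(u_j-\tau_{j,i-1}u_d)/2$ has norm at most one. Its inner product with $\theta^*$ has sign $\omega_{j,i}$ and magnitude at least $(B/\sqrt d)2^{-m-2}\ge1/4$. For $0\le b\le1/4$, the link $\mu(z)=\frac12+\max\{-b,\min\{z,b\}\}$ therefore assigns it the mean $\frac12+b\omega_{j,i}$.

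Present the $M$ inputs in lexicographic order, each for $n=\lfloor N/M\rfloor$ consecutive rounds. Fill any remaining rounds with the zero input and the label $1/2$. The sign $\omega_{j,i}$ is independent of $x_{j,i}$ and everything observed before its block.

With noisy labels, $\alpha=1/(4\sqrt n)$, and $b=\alpha\sigma$, each block has KL divergence at most $3/16$ between its two signs. Every round in a block then has expected error at least $\alpha\sigma/2$. The total is at least $\sigma M\sqrt n/8\ge c\sigma\sqrt{MN}$.

With exact labels and $b=1/4$, the first round of each block has expected error at least $1/4$. The total is at least $M/4$. ∎

### B.7 Proof of Proposition 3

Let $\mu(z)$ be $\frac12+z$ clipped to $[0,1]$, and let $\theta^*=0$. With probability $1/N$, take $x=1/4$ and $y$ uniform on $\{0,1\}$. Otherwise, take $x=1/(4\sqrt N)$ and $y=1/2$. Then $\nu=1/(4N)$, and all predictions with $|\theta|\le1$ lie in $[1/4,3/4]$.

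With probability $(1-1/N)^{N-1}\ge1/e$, the sample contains exactly one noisy example. Suppose that its label is one; the other case is symmetric. The derivative of the total loss is
$$
\frac14\,\kappa\Big(\frac12+\frac\theta4\Big)\Big(\frac\theta4-\frac12\Big)+\frac{N-1}{16N}\,\kappa\Big(\frac12+\frac\theta{4\sqrt N}\Big)\theta\;\le\;\frac{\kappa_0\max\{\theta,0\}-1}{16}.
$$
It is negative for $\theta<1/\kappa_0$, so every minimizer is at least $1/\kappa_0$. Its error is at least $\mathbb E[x]/\kappa_0\ge1/(4\kappa_0\sqrt N)$. ∎

### B.8 Proof of Theorem 3

The map $\Psi$ is coordinatewise monotone and satisfies $\Psi(b\lambda)=\sqrt b\,\Psi(\lambda)$ for $b>0$. It therefore contracts the metric $\|\ln\lambda-\ln\lambda'\|_\infty$ by a factor of $1/2$. The iteration stops after a number of steps logarithmic in the bit length of the inputs. It treats all $N+1$ inputs symmetrically and uses no labels.

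Condition on the inputs, and write $A=A(\lambda)$ and $\Psi_i=\Psi_i(\lambda)$. We have
$$
\sum_i\frac{\Psi_i^2}{\lambda_i}=\operatorname{tr}(A^+A)\le d,\qquad\text{and hence}\qquad\sum_i\lambda_i\le2d. \tag{17}
$$
Let $\xi_i=y_i-\langle\theta^*,x_i\rangle$, and let $\nu_i$ be its conditional variance. Let $\hat y_j$ be the prediction when example $j$ plays the role of the test example. Since $x_j$ lies in the range of $A$,
$$
\hat y_j-\langle\theta^*,x_j\rangle=-\frac{\Psi_j^2}{\lambda_j}\langle\theta^*,x_j\rangle+\sum_{i\ne j}\frac{x_j^\top A^+x_i}{\lambda_i}\,\xi_i.
$$
By (17), the absolute values of the first terms sum to at most $d$.

Let $w_j$ be the variance of the second term. The $\xi_i$ are conditionally independent and centered, so
$$
\sum_j\frac{w_j}{\lambda_j}\le\sum_i\frac{\nu_i}{\lambda_i^2}\,x_i^\top A^+AA^+x_i=\sum_i\nu_i\frac{\Psi_i^2}{\lambda_i^2}\le2\sum_i\nu_i.
$$
By Cauchy–Schwarz and (17), $\sum_j\sqrt{w_j}\le2\sqrt{d\sum_i\nu_i}$. Averaging over the inputs and applying Jensen's inequality gives
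$$
\sum_{j=1}^{N+1}\mathbb E\,|\hat y_j-\langle\theta^*,x_j\rangle|\le d+2\sqrt{d(N+1)\nu}.
$$
By exchangeability, the $N+1$ summands are equal. ∎

## C Limitations

- The labels must be conditionally unbiased and the link must be known. We do not treat misspecified models or arbitrary function classes.
- Theorems 1 and 2 rely on log-concave sampling, and their running time is a polynomial of high degree.
- The online bounds hold in expectation. In Corollary 1, $\ln(2/\delta)$ multiplies $D$, whereas the confidence term is additive in the bound of Li and Jun (2025).
- For nonlinear links with i.i.d. data, we do not know whether the factor $\ln(3BN)$ can be removed in polynomial time.
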